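# Optimal Label Smoothing is Improper and Needs Exponentially Many Unmasking Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Blunda, Farghly, Şimşekli and Durmus (2026) proved that masked diffusion with a label-smoothed empirical score is minimax optimal over $l$-sparse distributions on $[K]^d$. They choose the smoothing so that the score is proper, which makes the generated law independent of the unmasking order. We determine how much can be gained by giving up this property. Adding a constant pseudo-count preserves their expected-risk guarantee and, on connected supports, lowers the Kullback–Leibler risk from $ld\log K/n$ to the optimal $l\log(Kd)/n$. Our main results are lower bounds showing that this gain comes from averaging over orders. Over all smoothing rules and all mixtures of $m$ adaptive orders, the minimax rate on connected supports is $\frac ln\big(\log(Kd)+\frac{d\log K}{\log(m+1)}\big)$. For sparse data with randomly corrupted tokens, we compute the exact optimal risk per token as a function of $(\log m)/d$. Subexponentially many orders do no better than the uniform distribution, and a positive error remains however many orders are used.

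## 1 Introduction

A masked diffusion model generates a sequence in $[K]^d$ by revealing positions in random order and drawing each token from a classifier. Given $n$ training sequences, the simplest classifier uses empirical conditional frequencies. These must be smoothed for the Kullback–Leibler (KL) risk to be finite. We ask how small the risk can be made by any choice of smoothing and of unmasking order.

Blunda et al. (2026) study the label smoothings whose score is *proper*, meaning that the smoothed conditionals come from one joint law. They identify this law as

$$
\hat\mu^{(\gamma)}(x)=\frac{N(x)+\gamma K^{-d}}{n+\gamma},\tag{1}
$$

where $N(x)$ counts the occurrences of $x$ in the sample. When $\gamma$ is the number $D_n$ of distinct training sequences, (1) attains the minimax rate $l\log(eK^d/l)/n$ over distributions with at most $l$ atoms. However, it gives all unobserved sequences the same probability, even those that differ from a training sequence in one token.

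An improper classifier generates a different law for each order. A sequence close to the training set then receives a large probability from the rare orders that reveal its unfamiliar tokens last. The number of orders thus becomes a statistical resource, and we quantify it.

- **A universal smoothing.** We add the pseudo-count $1/d$ to the smoothing behind (1). Under every order, the resulting classifier is within $\log(2eKdn)$ in log-likelihood of every other label smoothing. Its risk never exceeds that of (1) by more than $2l/n$.

- **The minimax rate for every number of orders.** Suppose that the support lies in a set of $l$ points connected by steps of at most $r$ substitutions. For the range of parameters in Theorem 2, the best risk achievable with $m$ orders is, up to universal constants,
$$
\frac ln\left(r\log\frac{eKd}{r}+\frac{r\,d\log K}{r+\log(m+1)}\right).
$$
The first term is the unrestricted minimax rate, and the usual reverse process attains it with our classifier. Proper scores correspond to $m=1$ and remain at $ld\log K/n$.

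- **The exact limit for corrupted data.** When each token of a sparse source is resampled with a fixed probability, we find the optimal risk per token with $e^{Bd}$ orders, including its constant, for every $B\in[0,\infty]$.

The lower bounds allow the orders to depend on the sample and on the tokens already revealed. Their only assumption on the classifier is that it predicts uniformly on contexts absent from the sample.

**Relation to previous work.** The sparse minimax rate is due to Mourtada (2025). Yoon and Chakraborty (2026) reach it up to a factor $\log n$ with uniform diffusion, and Cho and Wu (2026) give bounds in terms of the size of the state space. None of these bounds involves the unmasking order.

Uria et al. (2014) observed empirically that inconsistent conditionals can be turned into a better density estimator by averaging over orders. Hoogeboom et al. (2022) and Ou et al. (2025) connect such any-order models to masked diffusion. Turok et al. (2026) compute exact likelihoods under deterministic unmasking rules and compare them with the evidence lower bound. To our knowledge, the dependence of the minimax risk on the number of orders has not been determined before.

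Exploiting Hamming proximity by kernel smoothing goes back to Aitchison and Aitken (1976), and Farghly et al. (2025) relate score smoothing to geometry in continuous space. The unrestricted rate in Theorem 2(i) follows from standard arguments and serves as our benchmark. Our proofs also borrow the monotonicity of importance-weighted bounds (Burda et al., 2016), the fractional-moment method of Gallager (1965), and random covering from source coding.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\mathcal X_0=[K]^d$, with $K\ge2$. The Hamming distance is $d_H$, and $x_A$ is the restriction of $x$ to $A\subseteq[d]$. Logarithms are natural, and $\mathrm{kl}(p,\theta)$ is the KL divergence between Bernoulli laws. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

## 2 Preliminaries

The sample $S$ consists of $n$ independent draws from a law $\mu$ on $\mathcal X_0$. Following Mourtada (2025), let $k_{\rm eff}=\sum_x\min\{1,n\mu(x)\}$. This is at most the support size of $\mu$.

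**Classifiers and label smoothing.** A *context* $c=(A,v,i)$ specifies revealed positions $A$, their tokens $v$, and a position $i\notin A$ to predict. A *classifier* $\psi$ assigns a law $\psi_c$ on $[K]$ to each context. Let $n_c$ be the number of sample points equal to $v$ on $A$, and let $\psi^{(n)}_c$ be the empirical law of their $i$-th tokens. A *label smoothing* is a classifier

$$
\psi_c=(1-\varepsilon_c)\psi_c^{(n)}+\varepsilon_c\,\mathrm{Unif}([K]),
$$

with $\varepsilon_c\in[0,1]$, and $\varepsilon_c=1$ when $n_c=0$. More generally, we call $\psi$ *tabular* if $\psi_c$ is uniform whenever $n_c=0$, with no restriction on the other contexts.

A classifier is *proper* if it consists of the conditionals of one positive law. The conditionals of (1) form the label smoothing with $\varepsilon_c=\gamma K^{-|A|}/(\gamma K^{-|A|}+n_c)$.

**Unmasking orders.** An *order* is a rule $\pi$ that maps each incomplete sequence $(A,v)$ to a position $i\notin A$. Start with no revealed tokens, and repeatedly draw the token at $i=\pi(A,v)$ from $\psi_{(A,v,i)}$. We denote the output law by $\nu_{\psi,\pi}$. Fixed permutations are orders, and so are confidence-based rules that reveal one token per step.

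Let $A_k^\pi(y)$ be the first $k$ positions that $\pi$ selects when it is shown the tokens of $y$. The *cell* $C_k^\pi(y)$ is the set of sequences that agree with $y$ on $A_k^\pi(y)$. By induction on $k$,

$$
x\in C_k^\pi(y)\quad\Longrightarrow\quad A_k^\pi(x)=A_k^\pi(y)\ \text{ and }\ C_k^\pi(x)=C_k^\pi(y).\tag{2}
$$

In particular, the cells of depth $k$ partition $\mathcal X_0$.

**Definition 1.** The class $\mathcal T_m$ consists of the estimators $\sum_{j=1}^m\lambda_j\nu_{\psi_j,\pi_j}$, where $\lambda$ is a probability vector, the $\psi_j$ are tabular and the $\pi_j$ are orders. All of these may depend on the sample and on independent randomness.

A randomized unmasking rule is a mixture of orders, so it is covered by taking $m$ large enough.

**The reverse process and its loss.** Let $\sigma_t$ be the masking rate, let $\alpha_t=\exp(-\int_0^t\sigma_u\,du)$, and assume that $\alpha_t\in(0,1)$ for $t>0$ and $\alpha_t\to0$. With $\kappa_t=\alpha_t/(1-\alpha_t)$, a classifier defines the score $\kappa_t\psi_c$. The reverse process starts fully masked at a time $T>0$ and runs down to time $0$. In state $(A,v)$, it writes token $a$ at position $i$ with rate $\sigma_t\kappa_t\psi_{(A,v,i)}(a)$. We call its terminal law $\nu_\psi$.

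Writing $\psi^\mu$ for the conditionals of $\mu$, the score-entropy loss is

$$
\mathcal L_t(\psi)=\sigma_t\sum_{c=(A,v,i)}\alpha_t^{|A|+1}(1-\alpha_t)^{d-|A|-1}\,\mu(X_A=v)\,\mathrm{KL}(\psi_c^\mu\mid\psi_c).
$$

We use the following known identities (Hoogeboom et al., 2022; Ou et al., 2025).

**Lemma 1.** *If $\pi$ is a uniformly random permutation, then*

$$
\nu_\psi=\mathbb E_\pi\,\nu_{\psi,\pi},\qquad \int_0^\infty\mathcal L_t(\psi)\,dt=\mathbb E_\pi\,\mathrm{KL}(\mu\mid\nu_{\psi,\pi}).
$$

For a proper classifier, the chain rule shows that $\nu_{\psi,\pi}$ does not depend on $\pi$. The terminal law of a proper tabular classifier therefore belongs to $\mathcal T_1$.

## 3 Statistical rates for mixtures of orders

We first exhibit one smoothing that works for all orders. We then bound its risk and prove that the bound is optimal for each $m$. Proofs are in Appendix B.

### 3.1 An improper label smoothing

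Let $\hat\psi$ be the label smoothing with

$$
\varepsilon_c=\frac{D_nK^{-|A|}+1/d}{D_nK^{-|A|}+1/d+n_c}.\tag{3}
$$

It has no tuning parameter. To describe its output, define the *residual*

$$
\rho_\pi(y)=d-\max\{k:\ C_k^\pi(y)\text{ contains a sample point}\}.
$$

This is the number of tokens still masked at the last moment when $y$ is compatible with the sample.

**Lemma 2.** *For every sample, order $\pi$, sequence $y$ and tabular classifier $\psi$,*

$$
\nu_{\hat\psi,\pi}(y)\ge e^{-1/\max\{1,N(y)\}}\,\hat\mu^{(D_n)}(y),\tag{4}
$$

$$
\nu_{\hat\psi,\pi}(y)\ge\frac{K^{-\rho_\pi(y)}}{ed(n+D_n)},\tag{5}
$$

$$
\nu_{\psi,\pi}(y)\le K^{1-\rho_\pi(y)}.\tag{6}
$$

Together, (5) and (6) give $\nu_{\psi,\pi}\le2eKdn\,\nu_{\hat\psi,\pi}$ pointwise. Beyond this factor, only the choice of orders matters.

For example, suppose that $y$ differs from one training sequence at a single position and is far from the others. A typical permutation meets this position with a constant fraction of the tokens still masked, and pays about $d\log K$ in log-likelihood. One permutation in $d$ meets it last. The average over permutations therefore pays only $O(\log(Kdn))$.

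### 3.2 Upper bounds

Let $\hat\nu_m$ be the average of $\nu_{\hat\psi,\pi}$ over $m$ uniform permutations, drawn independently of each other and of the sample. Let $\hat\nu_\infty=\nu_{\hat\psi}$ be the terminal law of the reverse process. Define

$$
f(h)=h\log\frac{eKd}{h},\qquad \Phi_m(h)=f(h)+\frac{h\,d\log K}{h+\log(m+1)},
$$

with $f(0)=0$ and $\Phi_\infty=f$. Expectations below include the random permutations.

**Theorem 1.** *Let $\mu$ be any law on $\mathcal X_0$, let $Y\sim\mu$ be independent of $S$, and let $1\le m\le\infty$. Then*

$$
\mathbb E\,\mathrm{KL}(\mu\mid\hat\nu_m)\le\mathbb E\,\mathrm{KL}(\mu\mid\hat\mu^{(D_n)})+\frac{2k_{\rm eff}}n,\tag{7}
$$

$$
\mathbb E\,\mathrm{KL}(\mu\mid\hat\nu_m)\le\frac{5k_{\rm eff}}n+3\,\mathbb E\,\Phi_m\big(d_H(Y,S)\big).\tag{8}
$$

By (7), our estimator inherits the minimax optimality in expectation of (1) over sparse distributions. Inequality (8) improves on it when new observations tend to fall near the training set.

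### 3.3 Connected supports and minimax bounds

**Definition 2.** A subset of $\mathcal X_0$ is *$r$-connected* if any two of its points are joined by a path within the set whose steps have Hamming length at most $r$. The class $\mathcal P_{l,r}$ consists of the laws supported in an $r$-connected set with at most $l$ points.

Thus $\mathcal P_{l,d}$ is the full class of $l$-sparse laws.

**Theorem 2.** *Let $d\ge64$, $1\le r\le d$ and $2\le l\le\min\{n,K^{d/2}\}$ be integers.*

*(i) With the infimum taken over all estimators,*

$$
\inf_{\nu}\sup_{\mu\in\mathcal P_{l,r}}\mathbb E\,\mathrm{KL}(\mu\mid\nu)\asymp\frac{l\,f(r)}n.
$$

*(ii) If also $lr\ge d$, then for every integer $m\ge1$,*

$$
\inf_{\nu\in\mathcal T_m}\sup_{\mu\in\mathcal P_{l,r}}\mathbb E\,\mathrm{KL}(\mu\mid\nu)\asymp\frac{l\,\Phi_m(r)}n.
$$

*These rates are attained by $\hat\nu_\infty$ and $\hat\nu_m$ respectively, without knowledge of $l$ or $r$.*

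The hard distributions in (ii) have rare atoms that differ from known centers in about $\log m$ random positions. With constant probability, all $m$ orders meet one of these positions early. Each order must then spread the atom's mass over a large cell that lies almost entirely outside the support.

**Corollary 1.** *Under the assumptions of Theorem 2(ii), the following hold in the worst case over $\mathcal P_{l,r}$.*

*(a) Every proper tabular classifier has risk $\gtrsim ld\log K/n$. This includes (1) with any data-dependent $\gamma$.*

*(b) Every tabular classifier has $\mathbb E\int_0^\infty\mathcal L_t(\psi)\,dt\gtrsim ld\log K/n$.*

*(c) If an estimator in $\mathcal T_m$ has risk at most $\Lambda\,lf(r)/n$, then*

$$
r+\log(m+1)\gtrsim\frac{d\log K}{\Lambda\log(eKd/r)}.
$$

For $r=1$ and $K\ge d$, properness therefore costs a factor of order $d$, and the optimal rate requires $e^{\Omega(d)}$ orders. For fixed $K$, the corresponding quantities are $d/\log d$ and $e^{\Omega(d/\log d)}$. Part (b) shows that bounding the output error by the integrated score-entropy loss cannot establish the improvement.

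## 4 Statistical rates for corrupted data

We now obtain exact constants in a model where the data are only close to sparse. Fix $K$ and $\alpha\in(0,1)$. Draw a clean sequence from an $l$-sparse law. Independently at each position, keep its token with probability $\alpha$ and otherwise resample it uniformly. Let $\mathcal N_{l,\alpha}$ be the class of resulting laws. Both training and test sequences are corrupted, and we work in the regime

$$
d\to\infty,\qquad n/l\to\infty,\qquad \log n=o(d).\tag{9}
$$

Set $p=\alpha+(1-\alpha)/K$ and $G(a)=\mathrm{kl}\big(a+\frac{1-a}K,\frac1K\big)$. The uniform distribution has limiting risk $G(\alpha)$ per token. For $0\le B<\infty$, define

$$
\Gamma(B)=\min_{1/K\le\theta\le p}\left\{\frac{\log K}{\log(1/\theta)}\Big(B+p\,\mathrm{kl}(p,\theta)\Big)-B\right\},
$$

and put $\Gamma(\infty)=pG(\alpha)$.

**Theorem 3.** *Assume (9), and suppose that $(\log m)/d\to B\in[0,\infty]$. Then*

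$$
\frac1d\inf_{\nu\in\mathcal T_m}\sup_{\mu\in\mathcal N_{l,\alpha}}\mathbb E\,\mathrm{KL}(\mu\mid\nu)\longrightarrow G(\alpha)-\Gamma(B).
$$

*The upper bound uses only the classifier $\hat\psi$. The lower bound holds for every sequence of laws in $\mathcal N_{l,\alpha}$, even if the estimator knows the law. Moreover, $\Gamma(0)=0$, the function $\Gamma$ is strictly increasing up to $B_*=p(\alpha\log K-G(\alpha))$, and it equals $pG(\alpha)$ from $B_*$ on.*

The optimal orders are learned from the sample: they postpone the positions where a training sequence appears to be corrupted. The reverse process treats all positions alike, and has a different limit.

**Proposition 1.** *Under (9), $\frac1d\mathbb E\,\mathrm{KL}(\mu\mid\hat\nu_\infty)\to G(\alpha)-G(\alpha^2)$ uniformly over $\mathcal N_{l,\alpha}$. No tabular classifier has a terminal law with a smaller lower limit.*

The table evaluates these formulas for $K=27$ and $\alpha=0.95$.

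| Method | Optimal risk per token | Value (nats) |
|---|---|---|
| Proper smoothing, or $e^{o(d)}$ orders | $G(\alpha)$ | 2.95 |
| Any smoothing, usual reverse process | $G(\alpha)-G(\alpha^2)$ | 0.27 |
| Any smoothing, any number of learned orders | $(1-p)G(\alpha)$ | 0.14 |

The last row is a limitation of tabular classifiers. Unrestricted estimators have risk $o(d)$ in this model (Appendix C.2).

## 5 Conclusion

Label smoothing can improve substantially on its proper version, and the size of the improvement is governed by the logarithm of the number of unmasking orders. We have determined this dependence up to constants for connected supports, and exactly for corrupted sparse data.

Our results concern expected risk and decoding one token at a time. The lower bounds do not apply to networks that extrapolate to unobserved contexts. They show that, for such decoding, extrapolation is necessary to remove the error in Theorem 3.

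## Appendix A. Background

**Proof of Lemma 1.** Since $\sum_a\psi_c(a)=1$, each masked position is revealed at rate $\sigma_t\kappa_t$, whatever the current state. This rate is the derivative of $\log(1-\alpha_t)$, so its integral over $(0,T]$ diverges. All positions are therefore revealed, at independent times with a common atomless law. Their order is uniform, and given the order the tokens are drawn successively from $\psi$. This proves the first identity.

For the second, the substitution $a=\alpha_t$ gives

$$
\int_0^\infty\sigma_t\alpha_t^{k+1}(1-\alpha_t)^{d-k-1}\,dt=\frac{k!\,(d-k-1)!}{d!}.
$$

This is the probability that a uniform permutation starts with a given $k$-set followed by a given position. The chain rule for KL concludes. ∎

**Elementary facts.** Let $D(u,v)=u\log(u/v)-u+v\ge0$, with $D(0,v)=v$. For probability laws,

$$
\mathrm{KL}(\mu\mid\nu)=\sum_xD(\mu(x),\nu(x)).\tag{10}
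$$

Since $N(x)$ is binomial, $\mathbb E[1/(N(x)+1)]\le\min\{1,1/(n\mu(x))\}$. Consequently, using Jensen's inequality for the second bound,

$$
\sum_x\mathbb E\frac{\mu(x)}{N(x)+1}\le\frac{k_{\rm eff}}n,\qquad \mathbb E\log\frac{n\mu(x)}{N(x)+1}\le0.\tag{11}
$$

Also, $\mathbb E D_n\le k_{\rm eff}$.

The functions $f$ and $\Phi_m$ are concave and nondecreasing on $[0,2d]$, and vanish at $0$. For integers $1\le h\le d$, we have $f(h)\ge\max\{1,\log d\}$ and $\binom dhK^h\le e^{f(h)}$.

For a permutation $\pi$ and $H\subseteq[d]$, let $\ell_\pi(H)$ be the length of the shortest final segment of $\pi$ that contains $H$. Then

$$
\rho_\pi(y)=\min_{x\in S}\ell_\pi(\{i:x_i\ne y_i\}).\tag{12}
$$

## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 2

Write $\gamma=D_n$ and $\rho=\rho_\pi(y)$. Let $n_k$ be the number of sample points in $C_k^\pi(y)$, with multiplicity, and set $w_k=n_k+\gamma K^{-k}$. By (3),

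$$
\nu_{\hat\psi,\pi}(y)=\prod_{k=0}^{d-1}\frac{w_{k+1}+1/(dK)}{w_k+1/d}.
$$

If $N(y)\ge1$, then $w_k\ge N(y)$ for all $k$. The product is at least

$$
\frac{w_d}{w_0}\Big(1+\frac1{dN(y)}\Big)^{-d}\ge e^{-1/N(y)}\hat\mu^{(\gamma)}(y).
$$

This is (4). It implies (5), since $\rho=0$ and $\hat\mu^{(\gamma)}(y)\ge1/(n+\gamma)$.

If $N(y)=0$, set $\tau=d-\rho\le d-1$. We have $w_k\ge1$ for $k\le\tau$, and $w_{\tau+1}=\gamma K^{-\tau-1}$. The last $\rho-1$ factors equal $1/K$. Hence

$$
\nu_{\hat\psi,\pi}(y)\ge\frac{w_{\tau+1}+1/(dK)}{e\,w_0}\,K^{1-\rho}=\frac{\gamma K^{-d}+K^{-\rho}/d}{e(n+\gamma)},
$$

which gives (4) and (5).

For any tabular classifier and $\rho\ge1$, the last $\rho-1$ factors are again $1/K$ and the others are at most $1$. This proves (6), which is trivial when $\rho=0$. ∎

### B.2 Proof of Theorem 1

**Lemma 3.** *Fix $H\subseteq[d]$ of size $h\ge1$. For independent uniform permutations, define*

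$$
F_m=\mathbb E\Big[-\log\frac1m\sum_{j=1}^mK^{-\ell_{\pi_j}(H)}\Big],\qquad F_\infty=-\log\mathbb E\,K^{-\ell_\pi(H)}.
$$

*Then $F_m\le2\Phi_m(h)$ for $1\le m\le\infty$.*

*Proof.* Generate each permutation by giving the positions independent uniform labels in $[0,1]$ and listing them by decreasing label. Let $W_j$ be the largest label on $H$ in permutation $j$, and let $j^*$ minimize $W_j$. Each $W_j^h$ is uniform, so Jensen's inequality gives $\mathbb E W_{j^*}\le(m+1)^{-1/h}$.

The pair $(j^*,W_{j^*})$ is independent of the labels outside $H$. Thus $\mathbb E\,\ell_{\pi_{j^*}}(H)\le h+d(m+1)^{-1/h}$. Keeping only the term $j^*$,

$$
F_m\le\log m+\big(h+d(m+1)^{-1/h}\big)\log K.\tag{13}
$$

Let $m_0=\lfloor(d/h)^h\rfloor$. For $m\le m_0$, we have $\log m+h\log K\le f(h)$. The inequality $e^{-u}\le1/(1+u)$ and (13) then give $F_m\le\Phi_m(h)$.

For finite $m>m_0$, an average of $m$ terms is the average of its subaverages of size $m_0$. Convexity of $-\log$ gives $F_m\le F_{m_0}$, and Jensen's inequality gives $F_\infty\le F_{m_0}$. Finally, (13) yields $F_{m_0}\le h\log(d/h)+2h\log K\le2f(h)$. ∎

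**Proof of Theorem 1.** Inequality (4) is preserved by averaging over orders. Since $1/\max\{1,N\}\le2/(N+1)$, it implies (7) by (11).

For (8), first suppose that $N=N(y)\ge1$. As $Ne^{-1/N}\ge(N+1)e^{-2/N}\ge(N+1)e^{-4/(N+1)}$, inequality (4) gives

$$
\log\frac{\mu(y)}{\hat\nu_m(y)}\le\log\frac{n\mu(y)}{N+1}+\frac{D_n}n+\frac4{N+1}.
$$

If $N=0$, apply (5), (12) and Lemma 3 to a sample point nearest to $y$. After averaging over the permutations, the same inequality holds with the additional term

$$
\log d+2\Phi_m(d_H(y,S))\le3\Phi_m(d_H(y,S)).
$$

Multiply by $\mu(y)$, sum over $y$ and take expectations. By (11) and $\mathbb E D_n\le k_{\rm eff}$, the three common terms contribute at most $0$, $k_{\rm eff}/n$ and $4k_{\rm eff}/n$. ∎

### B.3 Proof of Theorem 2

**Upper bounds.** Draw $n+1$ independent points from $\mu\in\mathcal P_{l,r}$, and let $h_j$ be the distance from the $j$-th point to the other $n$. Only a value that occurs exactly once can have $h_j>0$, so at most $l$ of these distances are nonzero.

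The $r$-connected set has a spanning tree of total length at most $lr$. Walking around the tree and taking shortcuts gives a closed tour of the distinct observed values, of length at most $2lr$. Each nonzero $h_j$ is at most the distance to the next value on this tour. Hence $\sum_jh_j\le2lr$. By exchangeability and concavity,

$$
\mathbb E\,\Phi_m(d_H(Y,S))=\frac{\mathbb E\sum_j\Phi_m(h_j)}{n+1}\le\frac{l\,\Phi_m(2r)}n\le\frac{2l\,\Phi_m(r)}n.
$$

By (8), the risk of $\hat\nu_m$ is at most $11\,l\Phi_m(r)/n$ for $1\le m\le\infty$.

Both lower bounds use the following packing.

**Lemma 4.** *For integers $1\le\Delta\le d/16$ and $1\le q\le K^{d/2}$, there are centers $z_1,\dots,z_q$ at pairwise distance at least $\Delta$, such that each center after the first is at distance exactly $\Delta$ from an earlier one.*

*Proof.* A ball of radius $\Delta$ has at most $\binom d\Delta K^\Delta\le e^{f(d/16)}=(16eK)^{d/16}\le K^{d/2}$ points. Fewer than $K^{d/2}$ such balls cannot cover $\mathcal X_0$. The distance to the centers already chosen changes by at most one under a substitution, so it equals $\Delta$ at some point. Take that point as the next center. ∎

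**Common setup.** Put $s=\lfloor d/64\rfloor\ge d/128$ and $\omega=1/(2n)$. We will draw distinct random *leaves* $y_1,\dots,y_J$, different from the centers, with $J\le l$. Set

$$
\mu=(1-J\omega)\delta_{z_1}+\omega\sum_{j=1}^J\delta_{y_j}.
$$

It suffices to bound the risk averaged over the leaves.

Generate the sample from $n$ independent indices in $\{0,\dots,J\}$, independent of the leaves, where index $0$ stands for $z_1$. Let $E_j$ be the event that index $j$ is never drawn. Then $\mathbb P(E_j)=(1-\omega)^n\ge1/2$. Let $\mathcal F_j$ be generated by the indices, the leaves other than $y_j$, and the estimator's randomness. On $E_j$, the estimator is determined by $\mathcal F_j$.

**Lower bound in (i).** Let $h=\min\{r,s\}$ and $J=\lfloor(l+2)/4\rfloor\ge l/5$. Take $J$ centers from Lemma 4 with $\Delta=3h$. Independently for each $j$, draw $y_j$ uniformly on the sphere $T_j$ of radius $h$ around $z_j$. These spheres are disjoint and contain no center. The centers, the leaves and two intermediate points on each of the $J-1$ links form an $r$-connected set of size at most $4J-2\le l$.

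The contribution of $T_j$ to (10) is $\omega\log(\omega/\nu(y_j))-\omega+\nu(T_j)$. On $E_j$, Jensen's inequality bounds its conditional mean given $\mathcal F_j$ from below by

$$
D(\omega,\nu(T_j))+\omega\log|T_j|\ge\omega\log|T_j|.
$$

Since $d/h\ge64$ and $h/r\ge1/128$,

$$
\log|T_j|\ge h\log\frac{(K-1)d}h\ge\frac{f(h)}2\ge\frac{f(r)}{256}.
$$

Summing over $j$ proves (i).

**Lower bound in (ii).** Let $h=\lceil\log(m+1)\rceil$. If $h>s$, then $\log(m+1)>d/128$ and $\Phi_m(r)\le129f(r)$, so (i) applies. Assume from now on that $h\le s$.

*Step 1: the construction.* Set

$$
g=\lceil h/r\rceil,\qquad J=\lfloor l/(2g)\rfloor,\qquad b=\lfloor d/(2h)\rfloor.
$$

We have $2g\le l$. Indeed, either $g=1$, or $2g\le4h/r\le d/r\le l$. Since $g\le(h+r-1)/r$,

$$
J\ge\frac l{4g}\ge\frac{lr}{4(r+\log(m+1))}.\tag{14}
$$

Take $q=\lceil J/b\rceil$ centers from Lemma 4 with $\Delta=4s$, and assign at most $b$ leaves to each. Independently for each center, choose a uniformly random family of pairwise disjoint $h$-subsets $H_j\subseteq[d]$, one for each of its leaves. Obtain $y_j$ from its center by adding $1$ modulo $K$ to the tokens in $H_j$. Call a center together with its leaves a *star*. Points in different stars are at distance at least $4s-2h>s$.

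With steps of length at most $r$, joining a leaf to its center takes at most $g$ new points. Joining a center to an earlier one takes at most $bg$ new points, because $\Delta\le d/16\le bh$. As $(q-1)b\le J-1$, the total is at most $1+(J-1)g+Jg\le l$. Thus $\mu\in\mathcal P_{l,r}$.

*Step 2: many leaves are met early by all orders.* Fix an estimator $\nu\in\mathcal T_m$. Call a leaf $y_j$ with center $z$ *bad* if $E_j$ holds and $H_j$ intersects $A^\pi_{d-s}(z)$ for each of the estimator's $m$ orders $\pi$.

Given $\mathcal F_j$, the set $H_j$ is uniform among the $h$-subsets of a set of at least $d/2$ positions. On $E_j$, the orders are fixed. Each order leaves $s$ positions outside $A_{d-s}^\pi(z)$, and these contain $H_j$ with probability at most $(2s/d)^h\le32^{-h}$. Since $m32^{-h}\le1/2$, each leaf is bad with probability at least $1/4$.

*Step 3: a bad leaf is alone in its cells.* Let $y_j$ be bad, let $\pi$ be one of the orders, and put $C=C_{d-s}^\pi(y_j)$. Suppose that $C$ contains a center or a leaf $x\ne y_j$.

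The diameter of $C$ is $s$, so $x$ belongs to the star of $y_j$. By disjointness, $x$ agrees with the center $z$ on $H_j$, and hence differs from $y_j$ at every position of $H_j$. Thus $A_{d-s}^\pi(y_j)$ avoids $H_j$, which implies $z\in C$. By (2), $A_{d-s}^\pi(z)$ also avoids $H_j$. This contradicts the definition of a bad leaf.

*Step 4: the cost of a bad leaf.* By Step 3 and $E_j$, the cell $C$ contains no sample point. For tabular $\psi$, the law $\nu_{\psi,\pi}$ is therefore constant on its $K^s$ points, and all of them except $y_j$ lie outside the support. For a fixed order, different bad leaves have disjoint cells. Summing over these cells and then over the mixture components gives

$$
\nu(\mathcal X_0\setminus\operatorname{supp}\mu)\ge(K^s-1)\sum_{j\text{ bad}}\nu(y_j).
$$

By (10),

$$
\begin{aligned}
\mathrm{KL}(\mu\mid\nu)&\ge\sum_{j\text{ bad}}\big[D(\omega,\nu(y_j))+(K^s-1)\nu(y_j)\big]\\
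&=\sum_{j\text{ bad}}\big[D(\omega,K^s\nu(y_j))+\omega s\log K\big].
\end{aligned}
$$

Step 2 and (14) now yield

$$
\mathbb E\,\mathrm{KL}(\mu\mid\nu)\ge\frac{Js\log K}{8n}\ge\frac l{4096\,n}\cdot\frac{r\,d\log K}{r+\log(m+1)}.
$$

Together with (i), this proves (ii). ∎

**Proof of Corollary 1.** We have $\Phi_1(r)\ge\frac12d\log K$. Part (a) follows because the terminal law of a proper tabular classifier is in $\mathcal T_1$. By Lemma 1, the quantity in (b) is the risk of the estimator in $\mathcal T_1$ that draws one uniform permutation. Part (c) rearranges Theorem 2(ii). ∎

## Appendix C. Proofs of Section 4

Let $Y\sim\mu$ be a test sequence and let $z$ be its clean version. For an estimator $\nu$, define

$$
Z=\frac1d\log\big(K^d\nu(Y)\big)\le\log K.
$$

The conditional entropy of $Y$ given $z$ is $d(\log K-G(\alpha))$, and the entropy of $z$ is at most $\log l=o(d)$. Hence

$$
\frac1d\,\mathbb E\,\mathrm{KL}(\mu\mid\nu)=G(\alpha)-\mathbb EZ+o(1).\tag{15}
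$$

If $\nu$ uses only $\hat\psi$, then (5) also gives $Z\ge-\log(2edn)/d=-o(1)$. Bounds on $Z$ in probability therefore suffice in both directions. All estimates below are uniform over $\mathcal N_{l,\alpha}$.

### C.1 Lower bound in Theorem 3

Fix $\theta\in[1/K,p]$ and $\xi>0$. Set $\beta=\log(1/\theta)/\log K\in(0,1]$, so that $K^\beta\theta=1$.

Let $P$ be the product law of $Y$ given $z$. For each sample point $x$, let $M_x=\{i:x_i=z_i\}$. Define a product law $Q_x$ that coincides with $P$ outside $M_x$. At a position $i\in M_x$, it gives probability $\theta$ to $z_i$ and splits the rest equally. Outside $M_x$, the token $x_i$ has probability $(1-\alpha)/K\le\theta$. Thus, for every order $\pi$,

$$
Q_x(C_k^\pi(x))\le\theta^k.\tag{16}
$$

Given all the clean sequences, positions belong to $M_x$ independently, each with probability at most $p$. Given $z$ and the sample, $\log(P(Y)/Q_x(Y))$ is a sum of at most $d$ independent bounded terms, with total mean $|M_x|\,\mathrm{kl}(p,\theta)$. Apply Hoeffding's inequality to both sums and take a union bound over the $e^{o(d)}$ sample points. With probability tending to one, $Y$ belongs to

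$$
\mathcal Y=\big\{y:\ P(y)\le e^{d(p\,\mathrm{kl}(p,\theta)+\xi)}Q_x(y)\text{ for all }x\in S\big\}.
$$

Let $\nu=\sum_j\lambda_j\nu_{\psi_j,\pi_j}$. For $k=d-\rho_{\pi_j}(y)$, property (2) shows that $y\in C_k^{\pi_j}(x)$ for some $x\in S$. By (6) and subadditivity of $t\mapsto t^\beta$,

$$
(K^d\nu(y))^\beta\le K\sum_{j=1}^m\lambda_j^\beta\sum_{x\in S}\sum_{k=0}^dK^{\beta k}\,\mathbf 1\{y\in C_k^{\pi_j}(x)\}.
$$

Integrate against $P$ over $\mathcal Y$. Using (16) and $\sum_j\lambda_j^\beta\le m^{1-\beta}$, we obtain

$$
\mathbb E\big[e^{\beta dZ}\mathbf 1\{Y\in\mathcal Y\}\big]\le Kn(d+1)\,m^{1-\beta}e^{d(p\,\mathrm{kl}(p,\theta)+\xi)}.
$$

By Markov's inequality, with probability tending to one,

$$
\beta Z\le(1-\beta)\frac{\log m}d+p\,\mathrm{kl}(p,\theta)+2\xi.
$$

For finite $B$, let $\xi\downarrow0$ and minimize over $\theta$ to get $\limsup\mathbb EZ\le\Gamma(B)$. For $B=\infty$, take $\theta=1/K$, so that $\beta=1$ and $m$ disappears. The argument allows the estimator to depend on $\mu$, and (15) concludes. ∎

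### C.2 Upper bound in Theorem 3

For $\theta\in[1/K,p]$, define

$$
u=u(\theta)=\frac{p(p-\theta)}{1-\theta}\in[0,p^2),\qquad I(\theta)=\int_0^u\log\frac{p-v}{p^2-v}\,dv.
$$

We have $p^2-u=\theta(p-u)$ and $p-u=p(1-p)/(1-\theta)$. Evaluating the integral gives

$$
I(\theta)=u\log(1/\theta)-p\,\mathrm{kl}(p,\theta).\tag{17}
$$

The function $I$ decreases continuously and strictly from $I(1/K)=B_*$ to $I(p)=0$. We show that whenever $I(\theta)<B$, some estimator in $\mathcal T_m$ satisfies

$$
\liminf\mathbb EZ\ge u\log K-I(\theta).\tag{18}
$$

*The orders.* By (9), we can choose integers $k\to\infty$ with $k\log n=o(d)$ and $kl/n\to0$. Put $a=\lfloor ud\rfloor$ and $m'=\lfloor m/n^k\rfloor$.

Consider each ordered tuple of $k$ distinct sample indices. Let $x$ be its first sequence, and let $M$ be the set of positions where the token of $x$ is the unique most frequent token in the tuple. Draw $m'$ independent uniform $a$-subsets of $M$, and for each choose a permutation that begins with that subset. If $|M|<a$, choose $m'$ arbitrary permutations instead. Let $\nu$ be the uniform mixture of $\nu_{\hat\psi,\pi}$ over all these permutations. There are at most $n^km'\le m$ of them.

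*Their likelihood.* Among the $n+1$ clean training and test sequences, at most $kl$ take a value that occurs at most $k$ times. By exchangeability, with probability at least $1-kl/(n+1)$, at least $k$ training sequences have clean version $z$. Consider the tuple formed by the first $k$ of them, and let $M'=\{i\in M:Y_i=x_i\}$.

Given the clean sequences, the positions are independent. At each position, $z_i$ is the unique most frequent token in the tuple with probability tending to one. It follows that $|M|/d\to p$ and $|M'|/d\to p^2$ in probability. A uniform $a$-subset of $M$ then lies in $M'$ with conditional probability

$$
\zeta=\prod_{j=0}^{a-1}\frac{|M'|-j}{|M|-j}=e^{-d(I(\theta)+o(1))}.
$$

Since $I(\theta)<B$, we have $m'\zeta\to\infty$. By Chebyshev's inequality, with probability tending to one, at least $m'\zeta/2$ of the subsets lie in $M'$. Each corresponding permutation has $\rho_\pi(Y)\le d-a$. By (5),

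$$
\nu(Y)\ge\frac{\zeta}{2n^k}\cdot\frac{K^{a-d}}{2edn},
$$

which proves (18).

*Optimization.* If $B=0$, then $\Gamma(0)=0$, and any single order has $Z\ge-o(1)$.

If $0<B\le B_*$, let $\theta$ decrease to the solution $\theta_B$ of $I(\theta_B)=B$. By (17), the right side of (18) tends to the expression minimized in the definition of $\Gamma(B)$, evaluated at $\theta_B$. This is at least $\Gamma(B)$.

If $B>B_*$, take $\theta=1/K$. The right side of (18) is then $pG(\alpha)\ge\Gamma(B)$.

Together with (15) and Section C.1, this proves the limit. It also forces equality in the last two comparisons. Hence $\Gamma(B)=pG(\alpha)$ for $B\ge B_*$, while for $B\le B_*$,

$$
\Gamma(B)=\int_0^{u(\theta_B)}\Big(\log K-\log\frac{p-v}{p^2-v}\Big)\,dv.
$$

The integrand is positive for $v<u(1/K)$, so $\Gamma$ is strictly increasing on $[0,B_*]$. ∎

The same tuples give an unrestricted estimator with risk $o(d)$. Choose a tuple uniformly, take its positionwise most frequent tokens, and apply the corruption. With probability tending to one, one of these $e^{o(d)}$ candidates is within distance $o(d)$ of $z$. Every corruption probability is at least $(1-\alpha)/K$, so $Z$ is bounded below and $Z\ge G(\alpha)-o(1)$ in probability. The claim follows from (15).

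### C.3 Proof of Proposition 1

For $|H|=h$, let $\varphi(h)=\mathbb E_\pi K^{-\ell_\pi(H)}$. This is nonincreasing in $h$, because $\ell_\pi$ is monotone under inclusion. For $h\ge1$, the negative binomial formula gives

$$
\varphi(h)=\sum_{j=h}^d\frac{\binom{j-1}{h-1}}{\binom dh}K^{-j}=\frac{\mathbb P(\mathrm{Bin}(d,1-1/K)\ge h)}{\binom dh(K-1)^h}.\tag{19}
$$

Put $h=d_H(Y,S)$. Lemmas 1 and 2 and identity (12) show that, for every tabular $\psi$,

$$
\hat\nu_\infty(Y)\ge\frac{\varphi(h)}{2edn},\qquad \nu_\psi(Y)\le Kn\,\varphi(h).\tag{20}
$$

Two independently corrupted tokens disagree with probability $\delta=(1-1/K)(1-\alpha^2)$ if their clean values coincide, and with larger probability otherwise. For each $\xi>0$, Hoeffding's inequality and $\log n=o(d)$ give $h/d\ge\delta-\xi$ with probability tending to one. With probability at least $1-l/(n+1)$, some training sequence has clean version $z$, which gives the matching upper bound. Hence $h/d\to\delta$ in probability.

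Since $\delta<1-1/K$, the numerator on the right of (19) tends to one. Stirling's formula yields

$$
\frac1d\log\big(K^d\varphi(h)\big)\longrightarrow\mathrm{kl}(1-\delta,1/K)=G(\alpha^2)
$$

in probability. Both statements now follow from (15) and (20). ∎
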